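# A Tight Running-Time Analysis for Adversarially Robust ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum-based $\rho$-margin loss is known to be calibrated for one-layer ReLU networks with bounded weights. We determine how much computation is needed to obtain the adversarial guarantee that minimizing it provides, by any method and with any form of predictor. Let $\gamma$ be the $\ell_2$ perturbation radius and $L=\Lambda W/\rho$ the ratio of the weight bound to the margin. A convex surrogate attains the guarantee up to $\epsilon$, for every distribution and width, in time $\mathrm{poly}(d)\exp(O(\gamma^2L^2+L\log^3(L/\epsilon)))$. Under Gap-ETH, every learner needs time $\exp(\Omega(\gamma^2L^2))$, even on realizable data. The optimal exponent is therefore $\Theta(\gamma^2L^2)$ once $\gamma$ exceeds roughly $L^{-1/2}$. The same construction gives an explicit set of *two* networks whose robust learning is NP-hard, even for improper learners.

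## 1. Introduction

Accurate neural networks can often be made to err by very small changes to their input (Szegedy et al., 2014). The usual remedy is to minimize the supremum of a surrogate loss over a ball around each example (Madry et al., 2018).

Bao et al. (2020) and Awasthi et al. (2021a) began the study of which surrogates are sound for this purpose. Awasthi, Mao, Mohri and Zhong (2021b), our starting point, showed that the usual convex surrogates are not calibrated for one-layer ReLU networks. They also showed that the supremum-based $\rho$-margin loss is calibrated, including when the weights are bounded. Later work gave $\mathcal H$-consistency bounds (Awasthi et al., 2022) and treated the class of all measurable functions (Frank and Niles-Weed, 2023; Frank, 2025).

The purpose of this theory is to guide the design of algorithms. However, the calibrated loss is not convex, and even evaluating it requires a non-convex maximization. This leaves a basic question: *what does its guarantee cost, and can another surrogate, a larger hypothesis set or a different decision rule provide it more cheaply?*

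Earlier computational results do not settle this, for three reasons.

First, the hardness results of Awasthi et al. (2019) for polynomial threshold functions and of Diakonikolas et al. (2020) for halfspaces concern proper learners. Improper robust learners can be strictly more powerful (Montasser et al., 2019), and need not ever attack or verify a network.

Second, the separations between standard and robust learning of Bubeck et al. (2019) and Degwekar et al. (2019) use statistical queries or cryptographic assumptions, for specially built tasks. They do not give the cost of learning networks of a given norm.

Third, the algorithms of Lange and Vasilyan (2025) and Lange et al. (2026) require log-concave or Gaussian inputs. The distribution-free algorithms of Shalev-Shwartz et al. (2011) and Goel et al. (2017) do not provide adversarial guarantees.

**Our Contributions.** We answer the question for the networks and the loss of Awasthi et al. (2021b).

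- Theorem 2 gives two explicit networks, independent of the data, whose improper robust learning is NP-hard. Standard agnostic learning of two hypotheses is trivial. So, unless $\mathrm{NP}=\mathrm{RP}$, there is no general efficient reduction from robust to standard learning, a question discussed by Montasser et al. (2020).
- Theorem 3 gives the lower bound $\exp(\Omega(\gamma^2L^2))$ for all learners. Both lower bounds rest on worst-case assumptions. For standard improper learning, such results face known barriers (Applebaum et al., 2008).
- Theorems 4 and 5 give a convex surrogate and an algorithm with a matching exponent. For $\gamma\le L^{-1/2}$ the exponent is $L$ up to logarithms, which is what Shalev-Shwartz et al. (2011) obtain for a single halfspace with no adversary.

## 2. Preliminaries

The input space $\mathcal X$ is the Euclidean unit ball of $\mathbb R^d$, and labels lie in $\{\pm1\}$. Predictors are measurable functions on $\mathbb R^d$. For a distribution $\mathcal P$ of examples and a loss $\ell$, let $\mathcal R_\ell(f)=\mathbb E\,\ell(f,x,y)$ and $\mathcal R^*_{\ell,\mathcal H}=\inf_{f\in\mathcal H}\mathcal R_\ell(f)$. We write $\xi$ for a standard Gaussian vector and $\Phi$ for the standard normal distribution function. The letter $C$ denotes absolute constants, and $\mathrm{sign}(0)=-1$.

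In upper bounds, as is customary, we count arithmetic operations and treat Gaussian sampling and linear programming as polynomial-time primitives. The reductions in the lower bounds use only numbers of logarithmic bit length.

We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Gap-ETH.** *There are constants $c_0,\zeta\in(0,1)$ and $\Delta$ for which no randomized $O(2^{c_0n})$-time algorithm solves the following problem with probability $2/3$. Given a 3-CNF formula with $n$ variables and at most $\Delta n$ clauses, decide whether it is satisfiable or every assignment violates at least a $\zeta$ fraction of its clauses.*

## 3. Adversarially Robust Learning

For $\gamma\in[0,1)$, define the robust margin, the adversarial $0/1$ loss and the supremum-based $\rho$-margin loss by
$$M(f,x,y)=\inf_{\|\delta\|\le\gamma}yf(x+\delta),\qquad \ell_\gamma=\mathbb 1_{M\le0},\qquad \tilde\phi_\rho=\min\{1,(1-M/\rho)_+\}.$$
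We study networks of arbitrary width,
$$\mathcal H_{\rm NN}=\Big\{x\mapsto\sum_ju_j(w_j\cdot x)_+ : \|u\|_1\le\Lambda,\ \|w_j\|\le W\Big\}.$$
By homogeneity, $\mathcal H_{\rm NN}$ contains every network whose *path norm* $\sum_j|u_j|\|w_j\|$ is at most $\Lambda W$. The risk $\mathcal R^*_{\tilde\phi_\rho,\mathcal H_{\rm NN}}$ depends on $\Lambda,W,\rho$ only through $L=\Lambda W/\rho$. We assume $L\ge2$.

Since $\ell_\gamma\le\tilde\phi_\rho$, a minimizer of the calibrated loss has adversarial risk at most $\mathcal R^*_{\tilde\phi_\rho,\mathcal H}$. This benchmark decreases to $\mathcal R^*_{\ell_\gamma,\mathcal H}$ as $\rho\to0$. We allow an algorithm to meet it by any means.

**Definition 1 (Robust learner).** *A robust learner for $\mathcal H$ with accuracy $\epsilon$ receives the parameters and independent examples from $\mathcal P$. For every $\mathcal P$, it returns a predictor $h$, not necessarily in $\mathcal H$, with*
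$$\mathbb E\,\mathcal R_{\ell_\gamma}(h)\le\mathcal R^*_{\tilde\phi_\rho,\mathcal H}+\epsilon .$$
*A realizable robust learner needs to do so only when $\mathcal R^*_{\tilde\phi_\rho,\mathcal H}=0$. The running time includes one evaluation of $h$.*

A PAC learner with excess error $\epsilon/2$ and failure probability $\epsilon/2$ meets this definition, so our lower bounds apply to PAC learners too.

## 4. Running-Time Analysis

### 4.1 Negative results

**Theorem 2.** *Fix $\gamma\in(0,1/2]$ and $\rho=1$. Given $n$, one can construct in time $\mathrm{poly}(n)$ two one-layer ReLU networks $f_{+1},f_{-1}$ of dimension, width and path norm $\mathrm{poly}(n)$, with the following property. If $\{f_{+1},f_{-1}\}$ has a realizable robust learner with accuracy $1/5$ and running time $\mathrm{poly}(n)$, then $\mathrm{NP}=\mathrm{RP}$.*

**Theorem 3.** *Assume Gap-ETH. There is a constant $c>0$ such that the following holds for any fixed $\gamma_0\in(0,1/2]$ and $\beta\in[0,1)$. At radius $\gamma=\gamma_0L^{-\beta}$, no realizable robust learner for $\mathcal H_{\rm NN}$ with accuracy $1/5$ runs in time $\mathrm{poly}(d)\,2^{c\gamma^2L^2}$.*

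Both theorems hold even when the examples are promised to be linearly separable with margin $\gamma/2$. They are proved in Appendices A.1 and A.2.

The proof encodes one formula in the positive examples and another in the negative examples, each masked by random signs. It also defines a distribution of query points. A satisfying assignment of either formula gives an admissible perturbation carrying a random example of that class to a random query. The reduction never finds this perturbation. It samples a query directly, and the sign of a robust predictor there reveals which formula is satisfiable.

The main difficulty is to keep the problem realizable with a large margin while the balls around the two classes are almost tangent. We give the formulas a small amplitude. Their effect on distances is then of first order, while all error terms are of second order. The step from comparing formulas to solving them adapts the arguments of Selman (1979) and Ko (1983) on P-selective sets.

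### 4.2 Positive results

For independent standard Gaussian vectors $\xi_1,\dots,\xi_N$, consider the surrogate
$$\Psi(g,x,y)=\mathbb E\max_{i\le N}\tfrac12\big(1-yg(x+\sigma\xi_i)\big)_+ .$$
It is convex in $g$ and involves no maximization over a ball. Losses of this form were proposed for data augmentation by Gong et al. (2021). To predict, we threshold $g$, as in Kalai et al. (2008) and Lange et al. (2026), and then smooth, as in Cohen et al. (2019). For $s:\mathbb R^d\to\{\pm1\}$, write $s^\sigma(x)=\mathbb E\,s(x+\sigma\xi)$.

**Theorem 4.** *Let $\gamma\in[0,1)$ and $\epsilon\in(0,1/3]$. There are $\sigma>0$ and integers $D,N$, depending only on $\gamma,L,\epsilon$, with*
$$D=O\big(L\log L\,\log(1/\epsilon)\big),\qquad \log N=O(\gamma^2L^2+D),$$
*such that the following hold for every $d$ and $\mathcal P$.*

1. *For every $g$ there is $\tau\in[-1,1]$ such that $s=\mathrm{sign}(g-\tau)$ satisfies $\mathcal R_{\ell_\gamma}(s^\sigma)\le\mathcal R_\Psi(g)+\epsilon$.*
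2. *The infimum of $\mathcal R_\Psi$ over polynomials of degree at most $D$ is at most $\mathcal R^*_{\tilde\phi_\rho,\mathcal H_{\rm NN}}+3\epsilon$.*

This is compatible with the negative results of Awasthi et al. (2021b) on convex surrogates, in which the prediction is the sign of the trained function.

The degree matters here. Composing a polynomial approximation of the ReLU with one of the sign function gives degree about $L^2$, which would hide the cost of robustness entirely. We obtain nearly linear degree by splitting the ReLU into dyadic scales, in the spirit of multilevel Monte Carlo (Giles, 2008).

**Theorem 5.** *For all $\gamma\in[0,1)$ and $\epsilon\in(0,1/3]$, the set $\mathcal H_{\rm NN}$ has a robust learner with accuracy $\epsilon$ that returns a deterministic predictor and runs in time*
$$\mathrm{poly}(d)\,\exp\!\Big(O\big(\gamma^2L^2+L\log^3(L/\epsilon)\big)\Big).$$

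The proofs are in Appendices A.3 to A.5.

## 5. Optimal Running Time

Combining Theorems 3 and 5 gives the following.

**Corollary 6.** *Assume Gap-ETH. Fix $\epsilon\in(0,1/5]$, $\gamma_0\in(0,1/2]$ and $\beta\ge0$, and let $\gamma=\gamma_0L^{-\beta}$.*

1. *If $\beta<1/2$, the optimal running time of a robust learner for $\mathcal H_{\rm NN}$ is $\mathrm{poly}(d)\exp(\Theta(\gamma^2L^2))$. This holds in both the realizable and the general case.*
2. *If $\beta\ge1/2$, or if there is no adversary, time $\mathrm{poly}(d)\exp(O(L\log^3L))$ suffices.*

Lipschitz continuity alone gives robustness only up to a radius of order $1/L$. By Corollary 6, the nearly linear exponent persists up to radius $L^{-1/2}$, and no method extends it to a polynomially larger radius.

For example, let $L=(\log d)^{2/3}$ and fix $\epsilon\le1/5$. Standard learning then takes polynomial time. Robust learning at a constant radius $\gamma\le 1/2$ does not, under Gap-ETH, as one sees by padding the hard instances with zero coordinates.

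## 6. Conclusion

Above the radius $L^{-1/2}$, the guarantee of the calibrated $\rho$-margin loss for bounded ReLU networks costs time $\exp(\Theta(\gamma^2L^2))$. A convex surrogate based on Gaussian noise attains this cost, and under Gap-ETH no other method improves on it. We have not shown that the nearly linear exponent is necessary below that radius. That question includes standard improper learning as a special case.

## Appendix A. Deferred Proofs

Throughout, we normalize $\rho=W=1$ and $\Lambda=L$.

### A.1 Comparing two cubic forms

Let $E$ be a list of triples $e=(e_1,e_2,e_3)$ of variable indices, with repetitions allowed. For a sign vector $s$, put $\chi_e(s)=s_{e_1}s_{e_2}s_{e_3}$. For $b\in\mathbb R^E$, define a cubic form and its *deficiency* by
$$P_b(s)=\frac1{|E|}\sum_{e\in E}b_e\chi_e(s),\qquad \mathrm{def}(b)=1-\max_sP_b(s).$$

**Lemma 7.** *Given $E$, $B\ge1$, $\theta\in(0,1/6]$ and $\gamma\in(0,1/2]$, one can efficiently construct two networks $f_{\pm1}$ and a sampler for a distribution $\mathcal Q$ on $\mathbb R^d$. The dimension and widths are $O(|E|)$, and the path norms are at most $CB^2\sqrt{|E|}/(\gamma\theta^2)$.*

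*Given also $b_{+1},b_{-1}\in[-B,B]^E$, one can efficiently sample a distribution $\mathcal P$ on $\mathcal X\times\{\pm1\}$ with the following property. If $0\le\mathrm{def}(b_\iota)\le\theta$ and $\mathrm{def}(b_{-\iota})\ge6\theta$ for some $\iota\in\{\pm1\}$, then:*

1. *$M(f_\iota,x,y)\ge2$ on the support of $\mathcal P$;*
2. *every predictor $h$ satisfies $\mathbb P_{q\sim\mathcal Q}(\iota h(q)\le0)\le2\mathcal R_{\ell_\gamma}(h)$.*

**Proof.** Put $\alpha=\theta/(210B^2)$ and $a=\alpha B$.

*Step 1: the space.* Let $I$ be the disjoint union of $E$ and the set of variables occurring in $E$. Define a probability $\pi$ on $I$ by drawing $e\in E$ uniformly and then one of $e_1,e_2,e_3,e$ uniformly. Thus $\pi_i\ge1/(4|E|)$. We work in $L^2(\pi)$, which is isometric to Euclidean space through $z\mapsto(\sqrt{\pi_i}z_i)_i$. Write $\|z\|_1=\sum_i\pi_i|z_i|\le\|z\|$.

For an assignment $s$, let $c(s)\in\{\pm1\}^I$ have entries $s_i$ on variables and $\chi_e(s)$ on triples. Then $\|c(s)\|=1$ and $c(r\odot s)=c(r)\odot c(s)$, where $\odot$ is the entrywise product.

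Let $v_{b,r}$ vanish on variables and equal $4b_e\chi_e(r)$ on triples. Then
$$\|v_{b,r}\|\le2B,\qquad \langle v_{b,r},c(s)\rangle=P_b(r\odot s).\tag{1}$$

*Step 2: a network that tests the vectors $c(s)$.* For $t\in\mathbb R^4$, let
$$T(t)=-\frac18\sum_{\omega\in\{\pm1\}^4}\omega_1\omega_2\omega_3\omega_4\,|\omega\cdot t|.$$
At $t=(1,1,1,1)$ the sum equals $2\cdot4-8\cdot2=-8$, and $T$ is odd in each coordinate. Hence $T(t)=t_1t_2t_3t_4$ on $\{\pm1\}^4$. Also $|T(t)-T(t')|\le2\sum_k|t_k-t'_k|$. Define
$$V(z)=\|z\|_1-\frac1{|E|}\sum_eT(z_{e_1},z_{e_2},z_{e_3},z_e),\qquad F(z)=\|z\|_1-aV(z).$$
By the definition of $\pi$, the function $V$ is $9$-Lipschitz.

If $p\in\{\pm1\}^I$ has variable part $s$, then $V(p)$ is twice the fraction of triples with $p_e\ne\chi_e(s)$. In particular $V(c(s))=0$, and by (1),
$$\langle v_{b,r},p\rangle-BV(p)\le P_b(r\odot s)\le1-\mathrm{def}(b).\tag{2}$$

*Step 3: two inequalities.* We claim that, for every $\delta\in L^2(\pi)$,
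$$F(\alpha v_{b,r}+\delta)\le\tfrac12(1+\|\delta\|^2)+\alpha(1-\mathrm{def}(b))+59a^2,\tag{3}$$
$$F(2c(t)+\delta)\ge\tfrac12(3-\|\delta\|^2)-41a^2.\tag{4}$$
Both use the bound $9au-u^2/2\le41a^2$, valid for all real $u$.

For (3), let $z=\alpha v_{b,r}+\delta$ and $p=\mathrm{sign}(z)$. Then
$$\|z\|_1=\langle p,z\rangle=\alpha\langle v_{b,r},p\rangle+\tfrac12\big(1+\|\delta\|^2-\|\delta-p\|^2\big).$$
Since $\|z-p\|\le\|\delta-p\|+2a$, we have $V(z)\ge V(p)-9\|\delta-p\|-18a$. Combining these with (2) gives (3).

For (4), let $c=c(t)$ and $z=2c+\delta$. Then
$$\|z\|_1\ge\langle c,z\rangle=\tfrac12\big(3-\|\delta\|^2+\|\delta+c\|^2\big),\qquad V(z)\le9\|z-c\|=9\|\delta+c\|,$$
which gives (4).

*Step 4: examples and queries.* Inputs have the form $z=(z^+,z^-,z_0,z_1)\in L^2(\pi)\oplus L^2(\pi)\oplus\mathbb R^2$. Draw the label $y$ and the assignments $r,s,t$ independently and uniformly. The example is $(x_y,y)$ and the query is $q$, where
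$$\begin{aligned}x_{+1}&=(\alpha v_{b_{+1},r},\ 2c(t),\ 1,\ +1),\\ x_{-1}&=(2c(t),\ \alpha v_{b_{-1},r},\ 1,\ -1),\\ q&=(c(s),\ c(t),\ 1,\ 0).\end{aligned}$$
For now, the perturbation radius is $R$, where $R^2=3-2\alpha(1-2\theta)\in[2,3]$. Define
$$G(z)=F(z^-)-F(z^+)+z_1,\qquad f_{\pm1}(z)=G(z)\pm3\alpha\theta z_0.$$
These functions do not depend on $b_{\pm1}$.

*Step 5: the margin.* Let $\delta=(\delta^+,\delta^-,\delta_0,\delta_1)$ have norm at most $R$. Apply (3), (4) and $1+y\delta_1\ge(1-\delta_1^2)/2$. For either label,
$$\begin{aligned}yG(x_y+\delta)&\ge\tfrac12\big(3-\|\delta\|^2+\delta_0^2\big)-\alpha(1-\mathrm{def}(b_y))-100a^2\\&\ge\alpha(\mathrm{def}(b_y)-2\theta)+\tfrac12\delta_0^2-100a^2.\end{aligned}$$
Since $\delta_0^2/2-3\alpha\theta|\delta_0|\ge-5a^2$, we obtain
$$yf_\iota(x_y+\delta)\ge\alpha\big(\mathrm{def}(b_y)-2\theta+3\iota y\theta\big)-105a^2.$$
The expression in parentheses is at least $\theta$ for both $y=\iota$ and $y=-\iota$. Also $105a^2=\alpha\theta/2$. So the robust margin of $f_\iota$ is at least $\alpha\theta/2$.

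*Step 6: the query is a perturbed example.* Suppose that $\iota=+1$; the other case follows by exchanging the two blocks. Let $s^*$ maximize $P_{b_{+1}}$. Couple $q$ with $x_{+1}$ by using the same $t$ and setting $s=r\odot s^*$. The pair $(s,t)$ is still uniform, so $q$ has the correct law. By (1),
$$\|q-x_{+1}\|^2\le3-2\alpha(1-\theta)+4a^2\le R^2-\alpha\theta.\tag{5}$$
Thus $h(q)\le0$ implies that $h$ incurs adversarial loss at $(x_{+1},+1)$. The label $+1$ has probability $1/2$, which proves part 2.

*Step 7: rescaling.* Using $|u|=u_++(-u)_+$ and $u=u_+-(-u)_+$, the functions $f_{\pm1}$ are one-layer ReLU networks without biases, of width $O(|E|)$. Each functional $z\mapsto z_i$ has norm $\pi_i^{-1/2}\le2\sqrt{|E|}$. Each unit involves at most four such functionals, and the outer coefficients have bounded absolute sum. The path norms are therefore $O(\sqrt{|E|})$.

Multiply all examples and queries by $\gamma/R$, so that the radius becomes $\gamma$. Since $\|x_y\|^2\le7$ and $R^2\ge2$, the examples now lie in $\mathcal X$. By homogeneity, the robust margin is at least $\gamma\alpha\theta/(2R)$. Multiplying the networks by $4R/(\gamma\alpha\theta)$ gives part 1 and the stated path norm. ∎

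The last coordinate separates the examples with margin $\gamma/R>\gamma/2$. The margin $2$ and inequality (5) both leave inverse-polynomial slack. So examples, queries and weights may be rounded to logarithmically many bits, keeping robust margin at least $1$ and part 2.

### A.2 Proof of Theorem 2 and Theorem 3

*Formulas as cubic forms.* Encode true by $+1$. A clause with literal values $l_1,l_2,l_3$ satisfies
$$8\cdot\mathbb 1_{\rm satisfied}=7+l_1+l_2+l_3-l_1l_2-l_1l_3-l_2l_3+l_1l_2l_3.$$
Introduce a new variable $s_0$ and pad each term to degree three with factors $s_0$. This expresses the right side as a sum of $14$ signed cubic monomials. A variable fixed by a partial assignment is replaced by $\pm s_0$.

For a partially assigned formula $\psi$ with $m$ clauses, sum these expressions and divide by $8m$. When $s_0=1$, the resulting form is the fraction of satisfied clauses. It is odd, so it is at most $0$ when $s_0=-1$. Its deficiency, written $\mathrm{def}(\psi)$, is therefore the least possible fraction of violated clauses.

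*The selector.* Suppose that we have a realizable robust learner with accuracy $1/5$ for a set containing $f_{\pm1}$. Given two formulas, form the distribution $\mathcal P$ of Lemma 7. Run the learner on it, stopping at its time bound, and evaluate its output $h$ at a fresh $q\sim\mathcal Q$.

If $\mathrm{def}(\psi_\iota)\le\theta$ and $\mathrm{def}(\psi_{-\iota})\ge6\theta$, then part 1 shows that $\mathcal P$ is realizable. Part 2 then shows that $\iota h(q)>0$ with probability at least $3/5$. A majority vote over $O(n)$ independent runs gives a *$\theta$-selector*. It always picks one of the two formulas and, except with probability $2^{-10n}$, satisfies:

> (S) If one formula has deficiency at most $\theta$, the selected formula has deficiency less than $6\theta$.

By a union bound, all calls below satisfy (S) with probability at least $2/3$ for large $n$.

**Proof of Theorem 2.** Let $E$ list all triples over $\{0,\dots,n\}$. Put $B=2|E|$ and $\theta=1/(48n^3)$. The networks of Lemma 7 then depend only on $n$ and $\gamma$.

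After duplicate clauses are removed, a 3-CNF formula on $n$ variables has $m\le8n^3$ clauses. Each of its restrictions is represented by some $b\in[-B,B]^E$. A restriction of deficiency less than $6\theta\le1/m$ is satisfiable.

Fix the variables one at a time, letting the selector choose between the two values. By (S), a satisfiable formula stays satisfiable, so we reach a satisfying assignment. We accept only after checking it. This places 3-SAT in RP. ∎

**Proof of Theorem 3.** Take an instance of the problem in Gap-ETH. Split its variables into $S=\lceil8/c_0\rceil$ blocks of size at most $k=\lceil n/S\rceil$. Put $\theta_i=\zeta6^{\,i-S-1}$, so that $\theta_S\le1/6$ and $\theta_{S+1}=\zeta$.

To compare two restrictions, concatenate their lists of monomials, giving each form coefficient zero on the other list. Then $|E|=28m\le28\Delta n$, and $B=4$ suffices. Let $L$ be the least integer with $\gamma L\ge CB^2\sqrt{28\Delta n}/\theta_1^2$, where $\gamma=\gamma_0L^{-\beta}$ and $C$ is the constant of Lemma 7. For each of $\theta_1,\dots,\theta_S$, the networks of that lemma lie in $\mathcal H_{\rm NN}$. Moreover $d=O(n)$, and for large $n$ we have $\gamma^2L^2\le C_1n$, where $C_1$ depends only on $c_0,\zeta,\Delta$.

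Every tournament on at most $2^k$ vertices has a dominating set of size at most $k$, meaning a set such that each other vertex loses to one of its members. To find one, repeatedly take a vertex that beats at least half of the other remaining vertices, and delete it and those it beats.

We maintain a list of restrictions, initially containing only the input formula. At stage $i$, for each listed restriction, form all its extensions to block $i$ and compare every pair with the $\theta_i$-selector. Replace the restriction by a dominating set of the resulting tournament.

Suppose that the input is satisfiable. We show that before stage $i$ some listed restriction has deficiency at most $\theta_i$. This holds for $i=1$. Such a restriction has an extension of the same deficiency. That extension is either kept or loses to one that is kept. By (S), in both cases a kept extension has deficiency less than $6\theta_i=\theta_{i+1}$.

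After stage $S$, some listed assignment therefore violates less than a $\zeta$ fraction of the clauses. We accept exactly when the list contains such an assignment, which never happens for a negative instance.

There are at most $Sk^S4^k\le\mathrm{poly}(n)2^{c_0n/4}$ selector calls. With $c=c_0/(4C_1)$, the total time is $\mathrm{poly}(n)2^{c_0n/2}$, contradicting Gap-ETH. ∎

### A.3 Polynomials of nearly linear degree

From now on, $\kappa=\log(1/\epsilon)\ge1$. We use three facts from approximation theory. For the first two see DeVore and Lorentz (1993), and for the third see Eremenko and Yuditskii (2007).

- **(P1)** For each $l\ge0$, some polynomial $p_l$ of degree at most $2^l$ satisfies $|p_l(t)-t_+|\le C2^{-l}$ on $[-4,4]$.
- **(P2)** A polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2t)^D$ at any $t\ge1$.
- **(P3)** For $t_0\in(0,1)$, some odd polynomial $P$ of degree $O(\kappa/t_0)$ satisfies $|P|\le1$ on $[-1,1]$ and $P\ge1-\epsilon$ on $[t_0,1]$.

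**Lemma 8.** *Let $f=\sum_ju_j(w_j\cdot z)_+\in\mathcal H_{\rm NN}$, let $|b|\le1/2$, and let $K=\{z:\max_j|w_j\cdot z|\le4\}$. There is a polynomial $Q$ of degree at most $D=\lceil C\kappa L\log L\rceil$ such that, for $z\in K$ and $y\in\{\pm1\}$,*
$$|Q(z)|\le1+\epsilon,\qquad\text{and}\qquad y(f(z)-b)\ge\tfrac14\ \Longrightarrow\ yQ(z)\ge1-2\epsilon.$$

**Proof.** With $p_l$ from (P1) and $p_{-1}=0$, let
$$g_l(z)=\sum_ju_j(p_l-p_{l-1})(w_j\cdot z).$$
This polynomial has degree at most $2^l$, and $|g_l|\le CL2^{-l}$ on $K$. Choose $l_0$ with $2^{l_0}=O(L)$ such that $\hat f=\sum_{l\le l_0}g_l$ is within $1/8$ of $f$ on $K$. Then $|\hat f-b|\le5L$ on $K$.

Take $P$ from (P3) with $t_0=1/(40L)$, and let $J=O(\kappa L)$ be its degree. The function $A(t)=P(\sin(\pi t/(10L)))$ is odd and bounded by $1$, and it is at least $1-\epsilon$ on $[1/8,5L]$. It therefore suffices to approximate $A(\hat f-b)$ within $\epsilon$ on $K$.

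The function $A$ is a trigonometric polynomial with at most $2J+1$ terms. Its coefficients $a_j$ have modulus at most $1$, and its frequencies satisfy $|\omega_j|\le C\kappa$. Hence
$$A(\hat f-b)=\sum_{|j|\le J}a_je^{-i\omega_jb}\prod_{l\le l_0}e^{i\omega_jg_l}.$$

Put $\eta=\epsilon/(2(l_0+1)(2J+1))$. For real $t$, the first $q$ terms of the Taylor series of $e^{it}$ have error at most $|t|^q/q!$. This is at most $\eta$ once $q\ge e^2|t|+\log(1/\eta)$. We can thus replace each factor at level $l$, within $\eta$ on $K$, by a polynomial in $g_l$ of degree
$$q_l=O\big(\kappa L2^{-l}+\log(1/\eta)\big).$$
Each product changes by at most $(1+\eta)^{l_0+1}-1\le2(l_0+1)\eta$, so the sum changes by at most $\epsilon$. Let $Q$ be the real part of the result. Its degree is at most
$$\sum_{l\le l_0}2^lq_l=O\big(\kappa L\log L+L\log(1/\eta)\big)=O(\kappa L\log L).\qquad∎$$

### A.4 Proof of Theorem 4

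We use three Gaussian facts. The first is the isoperimetric inequality (Borell, 1975), the second is the Neyman–Pearson bound of Cohen et al. (2019), and the third is elementary.

- **(G1)** If a closed set contains $\xi$ with probability at least $1/2$, then $\xi$ is within distance $t\ge0$ of it with probability at least $\Phi(t)$.
- **(G2)** If $\mathbb P(x+\sigma\xi\in U)\le\Phi(-\lambda)$, then $\mathbb P(z+\sigma\xi\in U)\le\Phi(-\lambda+\|z-x\|/\sigma)$.
- **(G3)** The function $\Phi(-t)e^{t^2/2}$ is decreasing, and $\Phi(-t)\ge e^{-t^2}/4$ for $t\ge1$.

Take $D$ from Lemma 8. For a large absolute constant $C_0$, set
$$\sigma^{-2}=C_0\Big(L^2+D+\frac{\kappa L}{\gamma+1/L}\Big),\qquad \lambda^2=1+\frac{\gamma^2}{\sigma^2},\qquad N=\Big\lceil\frac{\kappa}{\Phi(-\lambda)}\Big\rceil.$$
By (G3), $N\le2\kappa/\Phi(-\lambda)\le8\kappa e^{\lambda^2}$. Thus $\log N=O(\gamma^2L^2+D)$.

**Part 1.** For $s:\mathbb R^d\to\{\pm1\}$, define
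$$e_N(s)=\mathbb P\big(s(x+\sigma\xi_i)\ne y\text{ for some }i\le N\big),$$
where the probability is over the example and the noise. Call $(x,y)$ *certified* if $\mathbb P_\xi(s(x+\sigma\xi)\ne y)\le\Phi(-\lambda)$. At an uncertified example, some noisy copy is misclassified with probability at least $1-e^{-\kappa}=1-\epsilon$. Hence
$$\mathcal P(\text{not certified})\le e_N(s)+\epsilon.\tag{6}$$

We have $\lambda-\gamma/\sigma=1/(\lambda+\gamma/\sigma)\ge1/(2\lambda)$. So (G2) shows that, at a certified example,
$$ys^\sigma(z)\ge2\Phi\Big(\frac1{4\lambda}\Big)-1\ge\frac1{6\lambda}\qquad\text{whenever }\|z-x\|\le\gamma+\frac\sigma{4\lambda}.\tag{7}$$
Therefore $\mathcal R_{\ell_\gamma}(s^\sigma)\le e_N(s)+\epsilon$.

Finally, for any points $Z_1,\dots,Z_N$ and for $\tau$ uniform on $[-1,1]$,
$$\mathbb P_\tau\big(\mathrm{sign}(g(Z_i)-\tau)\ne y\text{ for some }i\big)\le\max_i\tfrac12(1-yg(Z_i))_+.\tag{8}$$
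So some $\tau$ has $e_N(\mathrm{sign}(g-\tau))\le\mathcal R_\Psi(g)$. This proves part 1.

**Part 2.** Fix $f\in\mathcal H_{\rm NN}$. For $b$ uniform on $[-1/2,1/2]$, the probability that $M(f,x,y)-yb\le1/2$ is exactly $\tilde\phi_1(f,x,y)$. We may therefore fix $b$ with
$$\mathcal P\big(M(f,x,y)-yb\le\tfrac12\big)\le\mathcal R_{\tilde\phi_1}(f).\tag{9}$$

*Reducing the width.* We use Maurey's sampling argument. Draw $k$ indices $j_i$ with probabilities $|u_j|/\|u\|_1$, and let
$$f'(z)=\frac{\|u\|_1}k\sum_{i\le k}\mathrm{sign}(u_{j_i})(w_{j_i}\cdot z)_+.$$
Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give $\mathbb E\sup_{\|z\|\le2}|f-f'|\le8L/\sqrt k$. Thus some $f'\in\mathcal H_{\rm NN}$ of width $k=O(L^2)$ has $M(f',x,y)\ge M(f,x,y)-1/8$ at all examples. From now on, $u_j,w_j$ denote the weights of $f'$.

*The effect of the noise.* The seminorm $p(z)=\sum_j|u_j||w_j\cdot z|$ satisfies
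$$|f'(z)-f'(z')|\le p(z-z')\le L\|z-z'\|,\qquad \mathbb E\,p(\xi)\le L.$$
Apply (G1) to the set $\{p\le2L\}$, with $t^2=\lambda^2+4\kappa$. Except with probability $\Phi(-t)$, we can write $\sigma\xi=\delta+\delta'$ with $\|\delta\|\le\sigma t$ and $p(\delta')\le2\sigma L$.

For large $C_0$, we have $\sigma t\le\sqrt{\gamma^2+5\kappa\sigma^2}\le\gamma+1/(16L)$ and $2\sigma L\le1/16$. Outside the exceptional event, it follows that
$$yf'(x+\sigma\xi)\ge M(f',x,y)-\tfrac18\ge M(f,x,y)-\tfrac14.$$
By (G3), $N\Phi(-t)\le2\kappa e^{-2\kappa}\le\epsilon$. Together with (9), this gives
$$\mathbb P\big(y(f'(x+\sigma\xi_i)-b)<\tfrac14\text{ for some }i\le N\big)\le\mathcal R_{\tilde\phi_1}(f)+\epsilon.\tag{10}$$

*The polynomial and its tails.* Apply Lemma 8 to $f'$ and $b$ to obtain $Q$. Let $\nu(z)=\max_j|w_j\cdot z|/4$, so that $K=\{\nu\le1\}$. If $\nu(z)>1$, then (P2), applied along the line through $0$ and $z$, gives $|Q(z)|\le2(2\nu(z))^D\le2e^{D\nu(z)}$. Hence, for all $z$,
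$$\tfrac12(1-yQ(z))_+\le\mathbb 1_{y(f'(z)-b)<1/4}+\epsilon+2e^{D\nu(z)}\mathbb 1_{\nu(z)>1}.\tag{11}$$

Since $D\le\sigma^{-2}$, we have $e^{D\nu}\mathbb 1_{\nu>1}\le e^{(5\nu-4)/\sigma^2}$. For $Z=x+\sigma\xi$, each $w_j\cdot Z$ is Gaussian with mean in $[-1,1]$ and variance at most $\sigma^2$. Summing over the $k$ units and both signs,
$$\mathbb E\big[e^{D\nu(Z)}\mathbb 1_{\nu(Z)>1}\big]\le2k\exp\Big(\frac{5/4+25/32-4}{\sigma^2}\Big)=2k\,e^{-63/(32\sigma^2)}.$$
Because $N\le8\kappa e^{1+\sigma^{-2}}$, the last term of (11), summed over the $N$ noisy copies, has expectation at most $C\kappa L^2e^{-31/(32\sigma^2)}$. This is at most $\epsilon$, since $\sigma^{-2}\ge C_0(L^2+\kappa)$.

Taking the maximum over the copies in (11) and using (10), we get $\mathcal R_\Psi(Q)\le\mathcal R_{\tilde\phi_1}(f)+3\epsilon$. Taking the infimum over $f$ completes the proof. ∎

### A.5 Proof of Theorem 5

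*Step 1: reducing the dimension.* Draw $d_0=\lceil(L/\epsilon)^4\rceil$ inputs, and let $\Pi$ be the orthogonal projection onto their span. Let $\Sigma=\mathbb E\,xx^\top$, and let $\hat\Sigma$ be its empirical version. Then $\mathbb E\|\Sigma-\hat\Sigma\|_F^2\le1/d_0$.

The matrix $\hat\Sigma$ vanishes on the kernel of $\Pi$. So, for $\|w\|\le1$,
$$\mathbb E_x|w\cdot(x-\Pi x)|\le\|\Sigma-\hat\Sigma\|_F^{1/2}.$$
For $f\in\mathcal H_{\rm NN}$, comparing $f(\Pi x+\Pi\delta)$ with $f(x+\Pi\delta)$ gives
$$M(f\circ\Pi,x,y)\ge M(f,x,y)-\sum_j|u_j||w_j\cdot(x-\Pi x)|.$$
The loss $\tilde\phi_1$ is $1$-Lipschitz in $M$. Projecting the data therefore raises the benchmark by at most $Ld_0^{-1/4}\le\epsilon$ in expectation.

If a predictor $h$ on the range of $\Pi$ is robustly correct at $\Pi x$, then $h\circ\Pi$ is robustly correct at $x$. We may thus assume that $d\le d_0$.

*Step 2: minimizing the surrogate.* Take $\sigma,\lambda,N,D$ from Appendix A.4. The polynomials of degree at most $D$ form a space of dimension at most $V=(d_0+1)^D$. Draw $m$ examples $(x_j,y_j)$, each with $N$ noisy copies $Z_{ji}=x_j+\sigma\xi_{ji}$. By linear programming, find a polynomial $g$ of degree at most $D$ that minimizes
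$$\frac1m\sum_{j\le m}\max_{i\le N}\tfrac12\big(1-y_jg(Z_{ji})\big)_+.$$
Then choose $\tau$ to minimize the empirical version of $e_N(\mathrm{sign}(g-\tau))$, and let $s=\mathrm{sign}(g-\tau)$.

By (8), this empirical error is at most the value of the linear program. By Theorem 4, the expectation of that value is at most the benchmark plus $3\epsilon$.

Signs of polynomials of degree at most $D$ have VC dimension at most $V$, so they label $mN$ points in at most $(mN+1)^V$ ways. By symmetrization and Massart's finite class lemma, the expected uniform deviation of $e_N$ from its empirical version is $O(\sqrt{V\log(mN+1)/m})$. This is at most $\epsilon$ for some $m=O(V\epsilon^{-2}\log(VN/\epsilon))$. Including Step 1,
$$\mathbb E\,e_N(s)\le\mathcal R^*_{\tilde\phi_1,\mathcal H_{\rm NN}}+5\epsilon.$$

*Step 3: a deterministic predictor.* Let $[z]$ be the nearest point to $z$ in the cubic grid of mesh $\sigma/(2\lambda\sqrt{d_0})$, so that $\|[z]-z\|\le\sigma/(4\lambda)$. Draw standard Gaussian vectors $\xi'_1,\dots,\xi'_{N'}$ once, and return
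$$h(z)=\frac1{N'}\sum_{i\le N'}s([z]+\sigma\xi'_i).$$
Take $N'=\lceil C\lambda^2(d_0\log(\lambda d_0/\sigma)+\kappa)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ we have $|h-s^\sigma|<1/(6\lambda)$ at every grid point of norm at most $3$.

On this event, (7) shows that $h$ has zero adversarial loss at every certified example. By (6),
$$\mathbb E\,\mathcal R_{\ell_\gamma}(h)\le\mathbb E\,e_N(s)+2\epsilon\le\mathcal R^*_{\tilde\phi_1,\mathcal H_{\rm NN}}+7\epsilon.$$

Training and evaluation take time polynomial in $d,V,N,1/\sigma$ and $1/\epsilon$. We have $\log V=O(L\log^3(L/\epsilon))$, $\log N=O(\gamma^2L^2+D)$ and $\sigma^{-2}=O(\kappa L^2)$. Running the algorithm with $\epsilon/7$ in place of $\epsilon$ proves the theorem. ∎
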